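\documentclass[onecolumn,nofootinbib,pra,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\su}{\setminus u}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ent}{\mathsf{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Energy-based models are learnable from metastable samples\\ by analytic continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov chain trapped in one phase of a system never visits the others. We determine when its samples nevertheless fix the whole stationary distribution, and at what cost. For analytic energy functions on $n$ discrete variables, we prove that pseudo-likelihood recovers the probability of every configuration to small relative error from a single strongly metastable state. The class allows interactions of all orders. It includes neural networks of fixed depth with analytic activations and norm-bounded weights, and Ising models with a weakly coupled hidden layer. Polynomially many samples suffice for short-range weights. For long-range weights the sample complexity is $n^{\Theta(\log n)}$. The lower bound is unconditional and already holds for restricted Boltzmann machines, which need only polynomially many equilibrium samples. Finally, a smoothness class can be learned to any fixed accuracy per variable if and only if it is quasi-analytic in the sense of Denjoy and Carleman.
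\end{abstract}
\maketitle

\section{Introduction}

Data from a slowly mixing system usually come from one phase of that system. Jayakumar, Lokhov, Misra and Vuffray~\cite{JLMV} showed that such data are more informative than they look. If a distribution nearly satisfies detailed balance, then its single-variable conditionals are nearly those of equilibrium. They deduced that the couplings of an Ising model can be estimated from metastable samples. For general energy functions they bounded the test loss of pseudo-likelihood, and they proposed neural-network energies as a subject for further work.

A small test loss says that a model is accurate where the data lie. For an Ising model this is enough, because a coupling is the same number in every phase. A neural network, or a system with hidden variables, has interactions of all orders, and the effective couplings seen in one phase differ from those in another. Moreover, the phase that holds almost all of the equilibrium probability may be $\Theta(n)$ spin flips away from every sample. So the general question is open: when do the fluctuations inside one metastable state determine the distribution in the regions that were never visited?

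We answer this question by showing that it is a problem of analytic continuation. Thermal fluctuations reveal the derivatives of the energy in the observed phase, and the remaining phases can be recovered exactly when these derivatives determine the function. This gives learning guarantees for energy-based models, matching lower bounds, and a necessary and sufficient condition for learnability.

\subsection{Prior work and motivation}

The recovery guarantees of Ref.~\cite{JLMV} concern pairwise models. Learning from metastable states has since been extended to local quantum Hamiltonians~\cite{WYC,Bergamaschi,Yang}, where the unknowns are again the coefficients of few-body terms. Liu et al.~\cite{Liu} showed that a reversible chain stopped at a random time is locally stationary long before it mixes.

With equilibrium samples, models of bounded order are well understood~\cite{KM,VML}. For restricted Boltzmann machines (RBMs), Goel, Klivans and Koehler~\cite{GKK} learn conditionals by $\ell_1$-constrained polynomial regression. Their total variation guarantee needs a nondegeneracy assumption and is exponential in the two-hop degree. For general energies, Koehler, Heckett and Risteski~\cite{KHR} pass from local losses to global accuracy through functional inequalities, whose constants are exponentially large in the presence of bottlenecks. Polynomial energies of bounded degree avoid this loss~\cite{Pabbaraju}. Low-degree polynomials can also be extrapolated from a subset of the hypercube~\cite{KZZ}, at a cost that is an inverse power of the measure of the subset. Here that measure is exponentially small and the degree is unbounded.

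Several of our tools are borrowed. Lower bounds on conditionals are used to control discrete derivatives in Ref.~\cite{KM}. The conditioning of analytic continuation in one variable is classical~\cite{DT,Trefethen}, and we use the change of variable from Barvinok's interpolation method~\cite{Barvinok}. The regression step of our algorithm follows Ref.~\cite{GKK}. We also use Maurey's sampling argument~\cite{Pisier}, Weitz's recursion~\cite{Weitz} and Dobrushin's coupling~\cite{Dobrushin}.

\subsection{Extended summary of results}

Our main result can be stated informally as follows.

\emph{Suppose that the energy of $\mu$ is analytic and that the samples come from any sufficiently long-lived strongly metastable state. Then every analytic energy that fits the pseudo-likelihood as well as the true one assigns nearly the correct probability to every configuration.}

In particular, it predicts the unseen phases, their weights and the barriers between them. Section~\ref{sec:def} defines analyticity on a discrete space. Section~\ref{sec:learn} gives the underlying inequality (Theorem~\ref{thm:cont}), the learning guarantee (Theorem~\ref{thm:learn}) and an application to hidden variables (Theorem~\ref{thm:hidden}). Section~\ref{sec:limits} shows that the sample bound is optimal (Theorem~\ref{thm:rbm}) and identifies the exact smoothness required (Theorem~\ref{thm:dc}). The resulting worst-case costs of learning $\mu$ to constant error in total variation (TV) are:
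\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Energy functions & Metastable samples\\ \hline
Analytic, short-range & $\mathrm{poly}(n)$\\
Analytic, general & $n^{\Theta(\log n)}$\\
RBMs of large fixed width $\gamma$ & $\exp(e^{\Theta(\gamma)}\log^2 n)$\\
Smooth but not quasi-analytic; ReLU networks & no number suffices\\ \hline
\end{tabular}
\end{center}

\section{Definitions of metastability and analyticity}\label{sec:def}

There are $n\ge2$ variables with values in an alphabet $Q$ of size $q\ge2$. An energy $E:Q^n\to\mathbb R$ defines $\mu_E\propto e^{E}$, and the true model is $\mu=\mu_{E^*}$. We write $\sigma_{u\to a}$ for $\sigma$ with variable $u$ set to $a$. We write $\sigma_{R\to\tau}$ for the configuration equal to $\tau$ on $R\subseteq[n]$ and to $\sigma$ elsewhere. Errors are measured by
\begin{equation}
\dist(E,E')=\max_\sigma\Big|\log\frac{\mu_E(\sigma)}{\mu_{E'}(\sigma)}\Big| .
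\end{equation}
This bounds the TV distance and both Kullback--Leibler divergences. It lies between $\frac12$ and $1$ times $\max(E-E')-\min(E-E')$. We take the following setting from Ref.~\cite{JLMV}.

\begin{definition}[Strong metastability]
Let $P$ be a Markov chain reversible with respect to $\mu$. We call $\nu$ $\eta$-strongly metastable if
$\frac12\sum_{\sigma,\tau}|P(\tau|\sigma)\nu(\sigma)-P(\sigma|\tau)\nu(\tau)|\le\eta$.
\end{definition}

The basic example is $\mu$ conditioned on a set $A$. Then $\eta$ is the probability of leaving $A$ in one step, which is exponentially small when $A$ lies behind an extensive barrier.

\begin{condition}[Bounded spin-flip probability]\label{c:flip}
For some $\omega_P>0$, $P(\sigma_{u\to a}|\sigma)\ge\omega_P\,\mu(a|\sigma_{\su})$ whenever $a\ne\sigma_u$.
\end{condition}

\begin{condition}[Finite interaction strength]\label{c:gamma}
Changing one variable changes the energy by at most $2\gamma$.
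\end{condition}

We always assume Condition~\ref{c:flip}, which holds for Glauber dynamics with $\omega_P=1/n$. Under Condition~\ref{c:gamma} all single-variable conditionals are at least $1/\Lambda$, where $\Lambda=qe^{2\gamma}$.

Let $G_u$ be the kernel that resamples variable $u$ from $\mu(\cdot|\sigma_{\su})$. Theorem~1 of Ref.~\cite{JLMV} states that an $\eta$-strongly metastable $\nu$ satisfies
\begin{equation}\label{eq:zeta}
\sum_{u}|\nu-\nu G_u|_{TV}=\sum_u\EE_\nu\big|\nu(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})\big|_{TV}\le\zeta
\end{equation}
with $\zeta=\eta/\omega_P$. Our upper bounds use no other property of $\nu$. Conversely, for Glauber dynamics on binary variables, the sum in the definition of strong metastability equals $\frac1n\sum_u|\nu-\nu G_u|_{TV}$.

For nonempty $S\subseteq[n]$, define the mixed difference and its norm by
\begin{equation}
\Delta_SE(\sigma,\tau)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}E(\sigma_{R\to\tau}),\qquad
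\|\Delta_SE\|=\max_{\sigma,\tau}|\Delta_SE(\sigma,\tau)| .
\end{equation}
This is the effective interaction among the variables of $S$ in the background $\sigma$. It depends on $\tau$ only through $\tau_S$.

\begin{definition}[Analytic energy]
Let $0<p\le1$ and $B\ge2$. The class $\cA_p(B,\gamma)$ consists of the energies that satisfy Condition~\ref{c:gamma} and
\begin{equation}\label{eq:analytic}
\sum_{|S|=j}\|\Delta_SE\|^s\le nB^j\qquad\text{for all }j\ge1\text{ and }s\in\{p,1\}.
\end{equation}
\end{definition}

For $p=1$ this is a discrete Cauchy estimate. It is not a high-temperature condition, since the total strength of the interactions may grow exponentially with their order. Taking $p<1$ excludes energies that spread their strength over very many weak interactions, so we call that case \emph{short-range}. Ising models of bounded width belong to $\cA_1$ for suitable constants. If their degree is also bounded, they belong to every $\cA_p$.

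\subsection{Neural networks have analytic energies}

Consider a network with inputs $\mathbf 1\{\sigma_u=a\}$, layers $z^{\ell}_i=\phi\big(b^\ell_i+\sum_jW^\ell_{ij}z^{\ell-1}_j\big)$ for $1\le\ell\le L$, and output $E=\sum_iv_iz_i^L$. The biases and the numbers of units are arbitrary.

\begin{proposition}\label{prop:net}
Let $a_0,\lambda\ge1$, and suppose that $\sup_{\mathbb R}|\phi^{(r)}|\le r!\,a_0^r$ for all $r\ge1$. Suppose also that $\sum_j|W^\ell_{ij}|^s\le\lambda$ for every unit and $\sum_i|v_i|^s\le\lambda n$, for $s\in\{p,1\}$. Then \eqref{eq:analytic} holds with $B=\lambda(2a_0\lambda)^L$.
\end{proposition}

The proof is in Appendix~\ref{app:net}. The sigmoid, $\tanh$, softplus and GELU activations all qualify. Condition~\ref{c:gamma} holds if, for example, the $|v_i|$ and the column sums of the $|W^\ell|$ are bounded too. On a $D$-dimensional lattice with a bounded number of units per site and layer, weights that decay as $(\text{distance})^{-\alpha}$ with $\alpha>D$ allow any $p\in(D/\alpha,1)$. Thus all summable power laws are short-range in our sense.

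\section{Learning from metastable distributions}\label{sec:learn}

The data can only certify that the conditionals of a hypothesis $E$ are accurate on average over $\nu$. That is, they control
\begin{equation}
d(E)=\max_u\ \EE_\nu\big|\mu_E(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})\big|_{TV}.
\end{equation}
Our first theorem converts this average over one phase into a bound at every configuration. Put $T_k=4Be^{4B}\exp(-ke^{-4B}/4)$.

\begin{theorem}[Continuation from a metastable state]\label{thm:cont}
Let $E,E^*\in\cA_p(B,\gamma)$, let $\nu$ satisfy \eqref{eq:zeta}, and let $\rho=d(E)+2\zeta$. For every integer $k\ge0$,
\begin{equation}\label{eq:cont}
\dist(E,E^*)\le4nT_k+
\begin{cases}
4(2\Lambda n)^k\rho,&p=1,\\
8n(2\Lambda B)^k\rho^{1-p},&p<1.
\end{cases}
\end{equation}
For $\rho\le1$ it follows that $\dist(E,E^*)\le Cn\rho^{c/\log n}$ if $p=1$, and $\dist(E,E^*)\le Cn\rho^{c}$ if $p<1$. The constants $C,c>0$ depend only on $q,\gamma,B,p$.
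\end{theorem}

The proof is in Appendix~\ref{app:cont}. The idea is to fix a target $\tau$, draw $\sigma\sim\nu$, and overwrite each $\sigma_u$ by $\tau_u$ independently with probability $t$. The mean of $E-E^*$ is then a function of one variable $t$, which starts in the data and ends at $\tau$. Analyticity bounds this function near $[0,1]$ in the complex plane. A metastable state contains every excitation of $j$ variables with weight about $\Lambda^{-j}$ or more, so the first Taylor coefficients at $t=0$ are small. Continuation to $t=1$ finishes the proof. The path crosses free-energy barriers, but their height never enters the estimate.

\subsection{Learning guarantees for the pseudo-likelihood method}

Given independent samples $\sigma^{(1)},\dots,\sigma^{(M)}$ from $\nu$, the pseudo-likelihood loss is
$\cL_M(E)=-\frac1M\sum_{i,u}\log\mu_E(\sigma^{(i)}_u|\sigma^{(i)}_{\su})$.

\begin{theorem}[Learning analytic energies]\label{thm:learn}
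Let $E^*\in\cA_p(B,\gamma)$, $0<\varepsilon\le n/2$ and $0<\delta<1$. Put
\[
H=n^{\log(n/\varepsilon)}\quad\text{if }p=1,\qquad\qquad H=n/\min(\varepsilon,1)\quad\text{if }p<1 .
\]
There is a constant $C=C(q,\gamma,B,p)$ with the following property. Suppose that $\nu$ satisfies \eqref{eq:zeta} with $\zeta\le H^{-C}$, and that $M\ge H^C\log(2/\delta)$. Then each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Every $\hat E\in\cA_p(B,\gamma)$ with $\cL_M(\hat E)\le\cL_M(E^*)$ satisfies $\dist(\hat E,E^*)\le\varepsilon$.
\item[(b)] An algorithm that knows only $q,\gamma,B,p,\varepsilon$, and runs in time $\mathrm{poly}(M)H^{O(\log n)}$, returns a polynomial $\hat E$ of degree $O(\log(n/\varepsilon))$ with $\dist(\hat E,E^*)\le\varepsilon$.
\end{enumerate}
For $p=1$ one can take $C\le e^{O(B)}\log^2\Lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Part (a) applies to pseudo-likelihood over any subfamily of $\cA_p(B,\gamma)$ that contains the truth, however many parameters it has. Part (b) avoids nonconvex training by fitting a convex model and then extrapolating explicitly.

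For constant $\varepsilon$, the cost is $\mathrm{poly}(n)$ samples in the short-range case and $n^{O(\log n)}$ in general. For $\varepsilon=\varepsilon_0n$, which fixes the free energy per variable of every phase to accuracy $\varepsilon_0$, the cost is always polynomial. The case $\nu=\mu$ gives an equilibrium guarantee for pseudo-likelihood with no functional inequality.

An exponentially long-lived state satisfies the hypothesis on $\zeta$. So does any sufficiently long run of Glauber dynamics, by the entropy argument of Ref.~\cite{Liu}.

\begin{proposition}\label{prop:run}
Assume Condition~\ref{c:gamma}. Start Glauber dynamics from any distribution and stop it at a uniformly random step in $\{0,\dots,t_0-1\}$. The resulting law satisfies \eqref{eq:zeta} with $\zeta=\sqrt{n^3\log\Lambda/(2t_0)}$.
\end{proposition}

\subsection{Ising models with hidden variables}

Let $\sigma\in\{\pm1\}^n$ be visible spins and $\xi\in\{\pm1\}^m$ hidden spins, with joint energy
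\begin{equation}\label{eq:joint}
\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_uh_u\sigma_u+\sum_{u,a}W_{ua}\sigma_u\xi_a+\sum_{a<c}V_{ac}\xi_a\xi_c+\sum_ab_a\xi_a .
\end{equation}
The model has \emph{width} at most $\gamma$ if $|h_u|+\sum_v|J_{uv}|+\sum_a|W_{ua}|\le\gamma$ for all $u$ and $\sum_u|W_{ua}|\le\gamma$ for all $a$. It has \emph{hidden width} at most $\beta$ if $\sum_c|V_{ac}|\le\beta$ for all $a$. The fields $b_a$ are unrestricted. An RBM is the case $J=V=0$. The chain updates all spins, but only $\sigma$ is observed, and the goal is to learn its equilibrium law.

With equilibrium samples, $\mathrm{poly}(n,m)$ samples suffice for constant TV error at every $\beta$, by minimum-distance estimation over a grid of parameters~\cite{DL}. With metastable samples there is a transition at $\beta=1$.

\begin{theorem}[Hidden variables]\label{thm:hidden}
Consider models of width at most $\gamma$ and hidden width at most $\beta$, where $\gamma\ge2$.
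\begin{enumerate}
\item[(a)] If $\beta<1$, the energy of the visible marginal lies in $\cA_1(16\gamma/(1-\beta)^2,\gamma)$. The visible marginal of any $\eta$-strongly metastable distribution satisfies \eqref{eq:zeta} for this energy, with $\zeta=3n\eta\cosh^2(\gamma)/((1-\beta)\omega_P)$. Hence Theorem~\ref{thm:learn} applies. On graphs of bounded degree it applies with some $p<1$.
\item[(b)] If $\beta>1$, then for some $c>0$ and all large $n$ there are two models with $m=O(n^{3/2})$ whose visible equilibrium laws are at TV distance $1-o(1)$. Their Glauber dynamics have $e^{-cn}$-strongly metastable distributions whose visible marginals are within TV distance $e^{-c\sqrt n}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hidden}. In part (a), $\gamma$ is arbitrary, so the full system may be at low temperature.

\section{Limits of learning from metastable distributions}\label{sec:limits}

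\subsection{Restricted Boltzmann machines}

The factor $n^k$ in Theorem~\ref{thm:cont} reflects a real obstruction. Within a phase the magnetization fluctuates by only $n^{-1/2}$. Each further derivative of the energy in this direction therefore costs another power of $n$.

\begin{theorem}[Quasi-polynomial lower bound]\label{thm:rbm}
Fix $\gamma\ge13$, let $n$ be sufficiently large, and put $M_0=\exp\big(e^{\gamma/33}(\log n)^2/200\big)$. There are two RBMs of width at most $\gamma$, with $n$ visible and at most $2n$ hidden spins, whose visible equilibrium laws $\mu_\pm$ satisfy
\[
|\mu_+-\mu_-|_{TV}=1-o(1).
\]
Their Glauber dynamics have $e^{-n/20}$-strongly metastable distributions whose visible marginals $\nu_\pm$ satisfy
\[
|\nu_+-\nu_-|_{TV}\le1/M_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rbm}. With $M\le M_0/10$ samples, the laws of the two data sets are within TV distance $1/10$. No estimator can then achieve TV error $1/3$ with probability $2/3$ for both machines, whatever its running time. Together with Theorems~\ref{thm:learn} and~\ref{thm:hidden}(a), this shows that the metastable sample complexity of RBMs is $\exp(e^{\Theta(\gamma)}\log^2n)$. The doubly exponential dependence on $\gamma$ is therefore necessary, in contrast with the single exponential for Ising models~\cite{JLMV}.

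The hypothesis on $\zeta$ in Theorem~\ref{thm:learn} is of the right order as well. Moving a distribution by $x$ in TV changes its violation of detailed balance by at most $2x$. Hence the single law $\nu_-$ is the visible marginal of a $(3/M_0)$-strongly metastable distribution of each machine. At that value of $\eta$, unlimited data do not help.

\subsection{Quasi-analyticity is necessary and sufficient}

Let $1=m_0,m_1,m_2,\dots$ be a positive log-convex sequence. Let $\mathcal C(B,\gamma)$ be the class of energies that satisfy Condition~\ref{c:gamma} and
\begin{equation}
j!\sum_{|S|=j}\|\Delta_SE\|\le nB^jm_j\qquad\text{for all }j\ge1 .
\end{equation}
The choice $m_j=j!$ gives $\cA_1$, and faster growth gives larger classes. The sequence is called \emph{quasi-analytic} if $\sum_jm_{j-1}/m_j=\infty$.

\begin{theorem}[Characterization of learnability]\label{thm:dc}
\leavevmode
\begin{enumerate}
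\item[(a)] Suppose that $(m_j)$ is quasi-analytic. For all $q,B,\gamma$ and $\varepsilon_0>0$ there is a $C$ with the following property. Let $\mathcal F\subseteq\mathcal C(B,\gamma)$ be finite and contain $E^*$, let $\nu$ satisfy \eqref{eq:zeta} with $\zeta\le n^{-C}$, and let $M\ge n^C\log(2|\mathcal F|/\delta)$. With probability at least $1-\delta$, every minimizer $\hat E$ of $\cL_M$ over $\mathcal F$ satisfies $\dist(\hat E,E^*)\le\varepsilon_0n$.
\item[(b)] Suppose that $(m_j)$ is not quasi-analytic. There are $B,\gamma,c>0$ and, for all large $n$, binary energies $E_\pm\in\mathcal C(B,\gamma)$ such that $\dist(E_+,E_-)\ge n$ and $|\mu_{E_+}-\mu_{E_-}|_{TV}\ge1-e^{-cn}$. A single distribution is $e^{-cn}$-strongly metastable for the Glauber dynamics of both.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dc}. For families described by polynomially many bits there is thus no intermediate behavior at fixed accuracy per variable. Either polynomially many samples always suffice, or infinitely many fail to decide between two candidates. The example in (b) also has a version made of ReLU units, so the choice of activation in Proposition~\ref{prop:net} matters.

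\section{Discussion}

These results separate the two ingredients of learning from a trapped chain. Approximate detailed balance makes the data locally correct, and it does so for every energy. Quasi-analyticity makes local information determine the other phases. In models of bounded order the second step is hardly visible, because the expansion terminates. In general it sets the cost of learning, which can be superpolynomial when the equilibrium problem is not.

Some limitations remain. We learn an energy function, and sampling from it may still be hard. We assume that the true energy lies in the class, and Theorem~\ref{thm:dc}(b) shows that the data cannot confirm this. For $p=1$ and constant $\varepsilon$, our algorithm takes time $\exp(O(\log^3n))$ while using $\exp(O(\log^2n))$ samples, and we do not know whether this gap can be closed. The case $\beta=1$ of Theorem~\ref{thm:hidden} and the extension to continuous variables are also left open.

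\appendix

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\begin{lemma}[Mixed differences in a metastable state]\label{lem:diff}
Let $E,E^*$ satisfy Condition~\ref{c:gamma} and let $\nu$ satisfy \eqref{eq:zeta}. Put $D=E-E^*$ and $\rho=d(E)+2\zeta$. For every fixed $\tau$ and every nonempty $S$,
\[
\EE_{\sigma\sim\nu}|\Delta_SD(\sigma,\tau)|\le(2\Lambda)^{|S|}\rho .
\]
\end{lemma}

\begin{proof}
Let $f:Q^n\to[0,1]$. The conditionals of $\mu$ are at least $1/\Lambda$, so $f(\sigma_{v\to a})\le\Lambda(G_vf)(\sigma)$. By \eqref{eq:zeta}, $\EE_\nu G_vf\le\EE_\nu f+\zeta$. Since $\Lambda\ge2$,
\[
\EE_\nu f(\sigma_{v\to a})+2\zeta\le\Lambda(\EE_\nu f+2\zeta).
\]
Applying this once for each variable of a set $R$ gives
\begin{equation}\label{eq:spread}
\EE_\nu f(\sigma_{R\to\tau})\le\Lambda^{|R|}(\EE_\nu f+2\zeta).
\end{equation}

Choose $u\in S$ and let $f(\sigma)=|\mu_E(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})|_{TV}$. The logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,1]$, so
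\[
|D(\sigma_{u\to\tau_u})-D(\sigma)|=\Big|\log\frac{\mu_E(\tau_u|\sigma_{\su})}{\mu(\tau_u|\sigma_{\su})}-\log\frac{\mu_E(\sigma_u|\sigma_{\su})}{\mu(\sigma_u|\sigma_{\su})}\Big|\le2\Lambda f(\sigma).
\]
The quantity $\Delta_SD(\sigma,\tau)$ is a signed sum of $2^{|S|-1}$ such first differences, taken at the points $\sigma_{R\to\tau}$ with $R\subseteq S\setminus\{u\}$. By \eqref{eq:spread}, each has mean absolute value at most $2\Lambda\cdot\Lambda^{|S|-1}\rho$.
\end{proof}

For any $f:Q^n\to\mathbb R$ and any $\sigma,\tau$, define
\begin{equation}\label{eq:g}
g(t)=\sum_{S\ne\emptyset}t^{|S|}\Delta_Sf(\sigma,\tau).
\end{equation}
Let $F(y)$ be the mean of $f(\sigma_{R\to\tau})$ when $R$ contains each $u$ independently with probability $y_u$. This function is multilinear and $\partial_SF(0)=\Delta_Sf(\sigma,\tau)$, so $g(t)=F(t,\dots,t)-F(0)$. For $y\in[0,1]^n$, the derivative $\partial_SF(y)$ is an average of values $\Delta_Sf(\sigma',\tau)$. Hence
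\begin{equation}\label{eq:gder}
g(0)=0,\qquad g(1)=f(\tau)-f(\sigma),\qquad
\max_{[0,1]}|g^{(j)}|\le j!\sum_{|S|=j}\|\Delta_Sf\|\quad(j\ge1).
\end{equation}

\begin{lemma}[Extrapolation formula]\label{lem:extra}
For $B\ge2$ and $k\ge0$ there are explicit weights $c_1,\dots,c_k\in[0,1]$ with the following property. If $\sum_{|S|=j}\|\Delta_Sf\|\le AB^j$ for all $j\ge1$, then for all $\sigma,\tau$,
\begin{equation}\label{eq:extra}
\Big|f(\tau)-f(\sigma)-\sum_{1\le|S|\le k}c_{|S|}\,\Delta_Sf(\sigma,\tau)\Big|\le AT_k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gder}, $|g|\le AB$ on $[0,1]$. Taylor expansion about the nearest point of $[0,1]$ gives $|g(z)|\le AB+A\le2AB$ for every complex $z$ within distance $1/(2B)$ of that interval. Put
\[
\kappa=\tfrac12e^{-4B},\qquad\varphi(w)=-\frac1{4B}\log\big(1-(1-2\kappa)w\big).
\]
Then $\varphi(0)=0$, $\varphi(1)=1$, and the Taylor coefficients of $\varphi$ are nonnegative. For $|w|\le1+\kappa$ we have $|(1-2\kappa)w|\le1-\kappa$, and therefore
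\[
-\frac{\log2}{4B}\le\operatorname{Re}\varphi(w)\le1+\frac{\log2}{4B},\qquad|\operatorname{Im}\varphi(w)|\le\frac{\pi}{8B}.
\]
So $\varphi(w)$ is within $1/(2B)$ of $[0,1]$. By Cauchy's estimate, the coefficient of $w^l$ in $g\circ\varphi$ has modulus at most $2AB(1+\kappa)^{-l}$.

These coefficients sum to $g(1)$. Those with $l>k$ contribute at most $2AB(1+\kappa)^{-k}/\kappa\le AT_k$. Those with $l\le k$ give the sum in \eqref{eq:extra}, where $c_j$ is the sum of the coefficients of $\varphi^j$ of degree at most $k$. Finally, $0\le c_j\le\varphi(1)^j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
For $D=E-E^*$ and $s\in\{p,1\}$ we have $\sum_{|S|=j}\|\Delta_SD\|^s\le2nB^j$. Apply \eqref{eq:extra} to $D$, average over $\sigma\sim\nu$, and use Lemma~\ref{lem:diff}. For every $\tau$,
\begin{equation}\label{eq:min}
|D(\tau)-\EE_\nu D|\le2nT_k+\sum_{1\le|S|\le k}\min\big\{(2\Lambda)^{k}\rho,\ \|\Delta_SD\|\big\}.
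\end{equation}
The sum has at most $2n^k$ terms, so it is at most $2(2\Lambda n)^k\rho$. If $p<1$, the inequality $\min(x,y)\le x^{1-p}y^p$ bounds it by $4n(2\Lambda B)^k\rho^{1-p}$. Since $\dist(E,E^*)\le2\max_\tau|D(\tau)-\EE_\nu D|$, this proves \eqref{eq:cont}.

For the last statement, take the largest $k$ with $(2\Lambda n)^k\le\rho^{-1/2}$ if $p=1$, and the largest $k$ with $(2\Lambda B)^k\le\rho^{-(1-p)/2}$ if $p<1$. If $\rho=0$, let $k\to\infty$.
\end{proof}

\section{Proofs of learning guarantees}\label{app:learn}

\subsection{From the loss to the conditionals}

Let $\cL=\EE\cL_M$. Up to a constant that does not depend on $E$, $\cL(E)$ equals $\sum_u\EE_\nu D_{KL}\big(\nu(\cdot|\sigma_{\su})\,\|\,\mu_E(\cdot|\sigma_{\su})\big)$. For $E=E^*$, each divergence is at most the $\chi^2$ divergence, which is at most $2\Lambda$ times the TV distance. The sum is then at most $2\Lambda\zeta$. The Pinsker, Jensen and triangle inequalities now give, for any energy $E$ and any $x\ge0$,
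\begin{equation}\label{eq:pinsker}
\cL(E)\le\cL(E^*)+x\quad\Longrightarrow\quad d(E)\le\zeta+\sqrt{x/2+\Lambda\zeta}.
\end{equation}

\subsection{Uniform convergence}

Given $\alpha\in(0,1)$, let $K$ be the least integer with $nT_K\le\alpha$, so that $K\le e^{O(B)}\log(n/\alpha)$. Put $Y=2n(qB)^K$. Let $\cP$ be the set of linear combinations of the indicators $\mathbf 1\{\sigma_S=a\}$, for $1\le|S|\le K$ and $a\in Q^S$, whose coefficients have $\ell_1$ norm at most $Y$. There are at most $2(nq)^K$ such indicators.

\begin{lemma}\label{lem:unif}
Up to an additive constant, every $E\in\cA_1(B,\gamma)$ is uniformly within $\alpha$ of an element of $\cP$. Moreover, there is $C_0\le e^{O(B)}\log q$ such that, if $M\ge(n/\alpha)^{C_0}\log(2/\delta)$, then with probability at least $1-\delta$,
\[
|\cL_M(E)-\cL(E)|\le9n\alpha\qquad\text{for all }E\in\cA_1(B,\gamma)\cup\cP .
\]
\end{lemma}

\begin{proof}
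Use \eqref{eq:extra} with $k=K$ and a fixed $\sigma$. As a function of $\tau$, the term $\Delta_SE(\sigma,\tau)$ is a combination of $q^{|S|}$ indicators with coefficients bounded by $\|\Delta_SE\|$. The total $\ell_1$ norm is at most $n\sum_{j\le K}(qB)^j\le Y$. This proves the first claim.

Each $F\in\cP$ is the mean of a random function that is either zero or $\pm Y$ times an indicator. Average $r=\lceil2Y^2\alpha^{-2}\log(4q^n)\rceil$ independent copies. By Hoeffding's inequality and a union bound over $Q^n$, the average is uniformly within $\alpha$ of $F$ with positive probability. Hence $\cP$ contains an $\alpha$-net of size at most $(4(nq)^K+1)^r$.

On $\cP$ the loss of one sample lies in $[0,n(2Y+\log q)]$. This range and the logarithm of the size of the net are both at most $(n/\alpha)^{e^{O(B)}\log q}$. So for the stated $M$, Hoeffding's inequality gives $|\cL_M-\cL|\le\alpha$ on the whole net with probability at least $1-\delta$. Every $E$ in the lemma is within $2\alpha$ of a net point, up to a constant. Replacing $E$ by that point changes the loss of any sample by at most $4n\alpha$.
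\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}

Let $k$ be the least integer with $4nT_k\le\varepsilon/2$, so that $k\le e^{O(B)}\log(n/\varepsilon)$. Choose $\rho_0=H^{-C_1}$ such that the last term of \eqref{eq:cont} is at most $\varepsilon/8$ when $\rho=\rho_0$. By the definition of $H$, a constant $C_1$ suffices, and $C_1\le e^{O(B)}\log\Lambda$ if $p=1$. Put $\alpha=\rho_0^2/(88n)$. Take $C$ large enough that $\zeta\le\rho_0^2/(8\Lambda)$ and that Lemma~\ref{lem:unif} applies to half of the samples with failure probability $\delta/2$. For $p=1$, a constant $C\le e^{O(B)}\log^2\Lambda$ does this.

On the event of Lemma~\ref{lem:unif}, suppose that $E\in\cA_1(B,\gamma)\cup\cP$ and $\cL_M(E)\le\cL_M(E^*)+3n\alpha$. Then $\cL(E)\le\cL(E^*)+21n\alpha$, and \eqref{eq:pinsker} gives
\begin{equation}\label{eq:rho0}
d(E)+2\zeta\le3\zeta+\sqrt{11n\alpha+\Lambda\zeta}\le\rho_0 .
\end{equation}
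Part (a) now follows from Theorem~\ref{thm:cont}. The algorithm for part (b) has three steps.

\emph{Step 1: fit the conditionals.} Using half of the samples, find $F\in\cP$ that minimizes the empirical loss over $\cP$ to within $\alpha$. This is a convex problem over an $\ell_1$ ball. By the first claim of Lemma~\ref{lem:unif}, the loss of $F$ exceeds that of $E^*$ by at most $3n\alpha$. So \eqref{eq:rho0} holds for $F$. Put $\pi_u(a|\sigma_{\su})=\max\{\mu_F(a|\sigma_{\su}),1/\Lambda\}$. Then
\[
|\log\pi_u(a|\sigma_{\su})-\log\mu(a|\sigma_{\su})|\le\Lambda\,|\mu_F(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})|_{TV}.
\]

\emph{Step 2: estimate the mixed differences.} Let $1\le|S|\le k$ and $u=\min S$. Write $\Delta_SE^*(\sigma,\tau)$ as a signed sum of first differences in the variable $u$, as in Lemma~\ref{lem:diff}. Each is the logarithm of a ratio of conditionals of $\mu$. Replace these conditionals by $\pi_u$ and call the result $\hat\Delta_S(\sigma,\tau)$. By \eqref{eq:spread} and the last display,
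\[
\EE_\nu|\hat\Delta_S(\sigma,\tau)-\Delta_SE^*(\sigma,\tau)|\le(2\Lambda)^k\rho_0 .
\]
Average $\hat\Delta_S(\cdot,\tau)$ over the other half of the samples. We have $|\hat\Delta_S|\le2^k\log\Lambda$, and there are at most $2(nq)^k$ pairs $(S,\tau_S)$. After enlarging $C$ by a constant factor, Hoeffding's inequality shows that with probability at least $1-\delta/2$ every average is within $\theta=2(2\Lambda)^k\rho_0$ of
\[
A_S(\tau_S)=\EE_\nu\Delta_SE^*(\sigma,\tau).
\]
Shrink each average towards zero by $\theta$, stopping at zero, and call the result $\hat A_S(\tau_S)$. Then $|\hat A_S-A_S|\le\min\{2\theta,\|\Delta_SE^*\|\}$.

\emph{Step 3: extrapolate.} Output $\hat E(\tau)=\sum_{1\le|S|\le k}c_{|S|}\hat A_S(\tau_S)$. Averaging \eqref{eq:extra} for $E^*$ over $\sigma\sim\nu$ gives
\[
|\hat E(\tau)-E^*(\tau)+\EE_\nu E^*|\le nT_k+4\sum_{1\le|S|\le k}\min\{(2\Lambda)^k\rho_0,\|\Delta_SE^*\|\}.
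\]
Bounding the sum as in \eqref{eq:min} gives $\dist(\hat E,E^*)\le\varepsilon/4+4\cdot\varepsilon/8\le\varepsilon$.

With projected gradient descent in Step 1, the running time is polynomial in $M$, $Y/\alpha$ and $(nq)^{\max(k,K)}$. Both $k$ and $K$ are $O(\log H)$, so this is $\mathrm{poly}(M)H^{O(\log n)}$. \qed

\subsection{Proof of Proposition \ref{prop:run}}

Let $\nu_t$ be the law after $t$ steps, and put $\zeta_t=\sum_u|\nu_t-\nu_tG_u|_{TV}$. The chain rule and Pinsker's inequality give
\[
D_{KL}(\nu_t\|\mu)-D_{KL}(\nu_tG_u\|\mu)=D_{KL}(\nu_t\|\nu_tG_u)\ge2|\nu_t-\nu_tG_u|_{TV}^2 .
\]
By convexity and Cauchy--Schwarz, step $t$ lowers $D_{KL}(\cdot\|\mu)$ by at least $2\zeta_t^2/n^2$. Initially this divergence is at most $n\log\Lambda$, because $\min\mu\ge\Lambda^{-n}$. The average of $\zeta_t^2$ over $t<t_0$ is therefore at most $n^3\log\Lambda/(2t_0)$. The claim follows because the left side of \eqref{eq:zeta} is convex in $\nu$. \qed

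\section{Proof of Proposition \ref{prop:net}}\label{app:net}

For given $\sigma,\tau$, interpolate the inputs of site $u$ linearly between their values at $\sigma$ and at $\tau$, with parameter $y_u\in[0,1]$. Every unit $f$ becomes a smooth function of $y$. Its mixed difference $\Delta_Sf(\sigma,\tau)$ is the integral of $\partial_Sf$ over $y_S\in[0,1]^S$, with the other coordinates set to zero. Fix $s\in\{p,1\}$ and $t>0$, and put
\[
\cN_f=\sum_{S\ne\emptyset}t^{|S|}\sup_{\sigma,\tau,y}|\partial_Sf|^s,
\qquad\text{so that}\qquad\sum_{|S|=j}\|\Delta_Sf\|^s\le t^{-j}\cN_f .
\]
The chain rule reads $\partial_S\phi(f)=\sum_\Pi\phi^{(|\Pi|)}(f)\prod_{R\in\Pi}\partial_Rf$, where $\Pi$ runs over the partitions of $S$. A partition with $r$ blocks occurs $r!$ times in the expansion of $\cN_f^r$. Since $x\mapsto x^s$ is subadditive,
\begin{equation}\label{eq:major}
\cN_{b+\sum_iw_if_i}\le\sum_i|w_i|^s\cN_{f_i},\qquad
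\cN_{\phi(f)}\le\sum_{r\ge1}\frac{\sup|\phi^{(r)}|^s}{r!}\,\cN_f^{\,r}.
\end{equation}
In particular, $\cN_{\phi(f)}\le2a_0\cN_f$ whenever $a_0\cN_f\le1/2$.

Take $t=(2a_0\lambda)^{-L}$. Each input has $\cN\le t$. By induction on $\ell$, the argument of $\phi$ in layer $\ell$ has $\cN\le\lambda(2a_0\lambda)^{\ell-1-L}\le1/(2a_0)$, and each unit of that layer has $\cN\le(2a_0\lambda)^{\ell-L}$. Hence $\cN_E\le\lambda n$, which gives \eqref{eq:analytic} with $B=\lambda/t$. \qed

\section{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}

\subsection{Analyticity of the visible energy}

Replace $\sigma$ in \eqref{eq:joint} by $x\in[-1,1]^n$, and sum out $\xi$ to obtain the visible energy $E(x)$. Define the effective field $f_a(x)$ by $\EE[\xi_a|x]=\tanh f_a(x)$. Then
\begin{equation}\label{eq:grad}
\frac{\partial E}{\partial x_u}=h_u+\sum_vJ_{uv}x_v+\sum_aW_{ua}\tanh f_a .
\end{equation}
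This is at most $\gamma$ in absolute value, so Condition~\ref{c:gamma} holds.

Changing $\xi_a$ from $-1$ to $1$ changes its contribution to the field on $\xi_c$ from $-V_{ac}$ to $V_{ac}$. Making these changes for one $c$ at a time, the ratio of partition functions telescopes to Weitz's recursion~\cite{Weitz},
\[
f_a=b_a+\sum_uW_{ua}x_u+\sum_{c\ne a}\psi_{V_{ac}}(f'_c),\qquad
\psi_V(z)=\frac12\log\frac{\cosh(z+V)}{\cosh(z-V)}=\frac12\int_{-V}^V\tanh(z+w)\,dw .
\]
Here $f'_c$ is the effective field of $\xi_c$ in a model with $\xi_a$ deleted and the other fields $b$ shifted by constants.

We have $|\tanh'|\le1$ on $\mathbb R$, and $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$. With Cauchy's estimate this gives $|\tanh^{(r)}|\le r!\,2^{r-1}$ on $\mathbb R$ for all $r\ge1$. Consequently $|\psi_V^{(r)}|\le|V|\,r!\,2^{r-1}$.

Use the notation of Appendix~\ref{app:net} with $s=1$ and $t=(1-\beta)^2/(16\gamma)$, so that $\cN_{x_u}\le2t$. We claim that $\cN_{f_a}\le\kappa=(1-\beta)/4$. We prove this for all $b$ at once, by induction on the number of hidden spins. By \eqref{eq:major} and the recursion,
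\[
\cN_{f_a}\le2\gamma t+\frac{\beta\kappa}{1-2\kappa}=\frac{(1-\beta)^2}{8}+\kappa-\frac{(1-\beta)^2}{4(1+\beta)}\le\kappa .
\]
So $\cN_{\tanh f_a}\le1/2$, and the right side of \eqref{eq:grad} has $\cN\le\gamma/2$. Since $|dx_u/dy_u|\le2$, it follows that
$\sum_{S\ni u,\,|S|=j}\|\Delta_SE\|\le2\gamma t^{1-j}\le t^{-j}$ for all $j\ge1$. Summing over $u$ shows that $E\in\cA_1(1/t,\gamma)$.

If all degrees are at most $d_0$, then $\sum_c|V_{ac}|^p\le d_0^{1-p}\beta^p$, which is less than one for $p$ close to $1$. The same induction with $s=p$ and adjusted values of $\beta,\gamma$ then gives \eqref{eq:analytic} for $s=p$.

\subsection{Metastability of the visible marginal}

In this subsection $\mu$ and $\nu$ are joint laws, and $\zeta_0=\eta/\omega_P$. Fix $\sigma$, and let $\mu_\sigma,\nu_\sigma$ be the conditional laws of $\xi$. Let $\mathcal W$ be the Wasserstein distance for the Hamming metric. Flipping $\xi_c$ changes the conditional law of $\xi_a$ by at most $|V_{ac}|$ in TV. Hence $G=\frac1m\sum_aG_a$ contracts $\mathcal W$ by the factor $1-(1-\beta)/m$. By the triangle inequality,
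\[
|\nu_\sigma-\mu_\sigma|_{TV}\le\mathcal W(\nu_\sigma,\mu_\sigma)\le\frac m{1-\beta}\,\mathcal W(\nu_\sigma,\nu_\sigma G)\le\frac1{1-\beta}\sum_a|\nu_\sigma-\nu_\sigma G_a|_{TV}.
\]
The last step uses optimal couplings that alter only $\xi_a$. Put $\tilde\nu(\sigma,\xi)=\nu(\sigma)\mu_\sigma(\xi)$. Averaging over $\sigma$ gives $|\nu-\tilde\nu|_{TV}\le\zeta_0/(1-\beta)$. Therefore $|\tilde\nu-\tilde\nu G_u|_{TV}\le3\zeta_0/(1-\beta)$ for each visible $u$.

The density $f=\tilde\nu/\mu$ depends only on $\sigma$, and direct calculation gives
\[
|\tilde\nu-\tilde\nu G_u|_{TV}=\EE_\mu\Big[\,|f(\sigma_{u\to1})-f(\sigma_{u\to-1})|\;\mu(1|\sigma_{\su},\xi)\,\mu(-1|\sigma_{\su},\xi)\Big].
\]
The same formula holds for the visible marginals, with the conditionals of the visible model. The product of conditionals is at least $\frac14\sech^2\gamma$ in the first formula and at most $\frac14$ in the second. So each term of \eqref{eq:zeta} for the visible marginal is at most $3\zeta_0\cosh^2(\gamma)/(1-\beta)$. This proves (a).

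\subsection{The lower bound}

Let $\ent(x)$ be the entropy of a spin with mean $x$, so that $\ent'=-\artanh$. Here and in the remaining appendices we use the standard estimate
\begin{equation}\label{eq:binom}
\frac{e^{n\ent(x)}}{n+1}\le\binom n{n(1+x)/2}\le e^{n\ent(x)} .
\end{equation}
We may assume that $1<\beta\le2$. Let $x_*>0$ solve $x_*=\tanh\beta x_*$, so that $\beta\sech^2(\beta x_*)<1$. Choose $0<y_1<y_2<x_*$ and $0<\kappa<\beta y_1/4$ such that
\[
\theta=(\beta+4\kappa)\sech^2(\beta y_1-4\kappa)<1 .
\]
Take $L=\lceil\sqrt n\rceil$ blocks of $n$ spins, with magnetizations $x_1,\dots,x_L$. Only the first block is visible. Let $\mu_\pm$ have the energies
\begin{equation}\label{eq:chain}
n\sum_{i\le L}U(x_i)-\frac{\kappa n}2\sum_{i<L}(x_i-x_{i+1})^2\pm\sqrt n\,x_L,\qquad U(x)=\frac{\beta x^2}2 .
\end{equation}
These are Ising models with nonnegative couplings that sum to at most $\beta$ at each spin.

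Let $A=\{\min_ix_i>y_2\}$. The function $U+\ent$ is maximal exactly at $\pm x_*$. Outside $A\cup(-A)$, either some $|x_i|\le y_2$ or two adjacent magnetizations differ by more than $2y_2$. Since $L\log n=o(n)$, \eqref{eq:binom} shows that this region has mass $e^{-\Omega(n)}$. By spin reversal, $\mu_+(-A)\le e^{-2y_2\sqrt n}$, and likewise $\mu_-(A)\le e^{-2y_2\sqrt n}$. So the sign of $x_1$ distinguishes the visible equilibrium laws with probability $1-o(1)$.

Now replace $U$ on $[-1,y_1]$ by its tangent line at $y_1$, and let $\nu_\pm$ be the resulting Gibbs distributions. The modified $U+\ent$ has its unique maximum at $x_*$, so $\nu_\pm(A)\ge1-e^{-\Omega(n)}$. On $A$, the single-spin conditionals of $\nu_\pm$ equal those of $\mu_\pm$ for large $n$. By the remark after \eqref{eq:zeta}, $\nu_\pm$ is $e^{-\Omega(n)}$-strongly metastable for $\mu_\pm$.

Consider a spin in a block $i<L$. Its conditional law is the same function of the other spins under $\nu_+$ and $\nu_-$. Its local field is always at least $\beta y_1-4\kappa$. A flip in the same block changes that field by at most $2(\beta+2\kappa)/n$, and a flip in an adjacent block changes it by at most $2\kappa/n$. The influences of all other spins on its conditional law therefore sum to at most $\theta$.

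Couple the Glauber dynamics of $\nu_+$ and $\nu_-$ by updating the same spin with an optimal coupling, and take a stationary law of the pair~\cite{Dobrushin}. Let $e_i$ be the largest probability of disagreement at a spin in blocks $1,\dots,i$. Stationarity gives $e_i\le\theta e_{i+1}$ for $i<L$. Hence the visible marginals are within TV distance $ne_1\le n\theta^{L-1}\le e^{-c\sqrt n}$. This proves (b). \qed

\section{Proof of Theorem \ref{thm:rbm}}\label{app:rbm}

Let $x=\frac1n\sum_u\sigma_u$ and $A=\{x\ge1/2\}$. Set
\[
\lambda=\gamma/13\ge1,\qquad r=\Big\lfloor\frac{(e^{2\lambda/5}-1)\log n}{16}\Big\rfloor,\qquad N=\lfloor n/r\rfloor .
\]
The field $h\in[-2\lambda,2\lambda]$ will be chosen at the end. Constants may depend on $\lambda$, but all estimates are uniform in $h$.

\subsection{The two machines}

Define the even functions
\[
C_\pm(y)=\cosh^{2r}(y/2)\pm\sinh^{2r}(y/2)=\frac{(w+1)^{2r}\pm(w-1)^{2r}}{(4w)^r},\qquad w=e^y .
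\]
The two numerators are the polynomials that appear in the Pad\'e approximants of the square root. Their roots satisfy $|w+1|=|w-1|$, so they are purely imaginary. The first numerator is even, has degree $2r$, and does not vanish at $0$. The second is odd, has degree $2r-1$, and has a simple root at $0$. Pair the conjugate roots and use $(w^2+e^{-2b})/w=2e^{-b}\cosh(y+b)$. This shows that $C_+$ and $C_-$ are positive multiples of products of $r$ and $r-1$ factors $\cosh(y+b)$, respectively, with real $b$.

Let $x_0=x_0(h)$ be the fixed point in $[1/2,1]$ of $x\mapsto\tanh(10\lambda\tanh(10\lambda x)+h)$. We check below that this map is a contraction, so $x_0$ is unique and continuous in $h$. Define $E_\pm=n\Phi_\pm(x)$, where
\[
\Phi_\pm(x)=\log\cosh(10\lambda x)+hx+g_\pm(x),\qquad g_\pm(x)=\frac Nn\log C_\pm\big(\lambda(x-x_0)\big).
\]
Up to constants, these are visible energies of RBMs. The first term comes from $n$ hidden spins joined to every visible spin with weight $10\lambda/n$. Each factor of $C_\pm$ comes from $N$ hidden spins with weights $\lambda/n$. There are at most $2n$ hidden spins, and the width is at most $13\lambda=\gamma$. The product form and evenness also give
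\[
|g_\pm'|\le\lambda,\qquad0\le g_\pm''\le\lambda^2,\qquad g_\pm'(x_0)=0 .
\]

\subsection{The metastable states}

On $[1/2,1]$ we have $6\lambda\le\Phi_\pm'\le13\lambda$ and $0\le\Phi_\pm''\le2\lambda^2$. So $\Psi=\tanh\Phi_\pm'$ maps this interval into $[\tanh6,\tanh13\lambda]$, with $0\le\Psi'\le8\lambda^2e^{-12\lambda}\le1/2$. The same estimates hold with $g_\pm$ omitted, which justifies the definition of $x_0$. Since $g_\pm'(x_0)=0$, we have $\Psi(x_0)=x_0$.

The derivative of $\Phi_\pm+\ent$ is $\artanh\Psi(x)-\artanh x$. It has the sign of $x_0-x$, and its modulus is at least $|\Psi(x)-x|\ge|x-x_0|/2$. Let $\nu_\pm$ be $\mu_\pm$ conditioned on $A$. Integrating and using \eqref{eq:binom}, each value $z$ of the magnetization satisfies
\begin{equation}\label{eq:gauss}
\nu_\pm(x=z)\le Cn\,e^{-n(z-x_0)^2/4}.
\end{equation}
The joint law of each machine, conditioned on $A$, has visible marginal $\nu_\pm$. Glauber dynamics can leave $A$ only from $x<1/2+2/n$. Since $x_0\ge\tanh6$, \eqref{eq:gauss} bounds the probability of this event by $e^{-n/20}$ for large $n$. This is the claimed metastability.

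\subsection{The metastable states are close}

The difference of the energies is
\[
D=E_+-E_-=2N\artanh(t^{2r})\ge0,\qquad t=\tanh\frac{\lambda(x-x_0)}2 .
\]
Let $I=\{|x-x_0|\le n^{-1/4}\}\subseteq A$. By \eqref{eq:gauss}, $\nu_\pm(I^c)\le Cn^2e^{-\sqrt n/4}$. On $I$, for large $n$,
\[
0\le D\le4n\,(\lambda n^{-1/4})^{2r}\le n^{-r/3}.
\]
So the two laws conditioned on $I$ are within TV distance $n^{-r/3}$. Since $r=O(\log n)$, we get
\[
|\nu_+-\nu_-|_{TV}\le2n^{-r/3}\le1/M_0 .
\]
The last step uses $(e^{2\lambda/5}-1)/48>e^{2\lambda/5}/150$ and $2\lambda/5\ge\gamma/33$.

\subsection{The equilibrium laws are far apart}

Write $Z_\pm(X)=\sum_{\sigma\in X}e^{E_\pm(\sigma)}$ and $w_\pm(h)=\log\big(Z_\pm(A^c)/Z_\pm(A)\big)$. The estimates above give $Z_+(A)\le2Z_+(I)\le3Z_-(A)$. On $A^c$ we have $|t|\ge\tanh(\lambda/5)$. Since $\log\coth(\lambda/5)\le2/(e^{2\lambda/5}-1)$, the choice of $r$ gives $t^{2r}\ge n^{-1/4}$ there. Therefore
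\begin{equation}\label{eq:gap}
w_+(h)-w_-(h)\ge2Nn^{-1/4}-\log3\ge n^{2/3}.
\end{equation}

At $h=-2\lambda$, the function $hx+g_\pm(x)$ is strictly decreasing. Hence $Z_\pm(-A)>Z_\pm(A)$, and $w_\pm>0$.

At $h=2\lambda$, this function has slope at least $\lambda$, so $Z_\pm(-A)\le e^{-\lambda n}Z_\pm(A)$. For $|x|<1/2$ we also have
\[
\Phi_\pm(1)-\Phi_\pm(x)\ge\log\cosh10\lambda-\log\cosh5\lambda\ge4 .
\]
These configurations therefore have total weight at most $2^ne^{-4n}Z_\pm(A)$. Hence $w_\pm<0$.

By continuity there is an $h$ with $w_+(h)+w_-(h)=0$. For this $h$, \eqref{eq:gap} shows that $\mu_+(A)$ and $\mu_-(A^c)$ are both at most $\exp(-n^{2/3}/2)$. \qed

\section{Proof of Theorem \ref{thm:dc}}\label{app:dc}

We use both directions of the Denjoy--Carleman theorem~\cite[Theorems 1.3.5 and 1.3.8]{Hormander}.
\begin{enumerate}
\item[(i)] Suppose that $\sum_jm_{j-1}/m_j=\infty$. If $g\in C^\infty[0,1]$ satisfies $|g^{(j)}|\le C^{j+1}m_j$ and $g^{(j)}(0)=0$ for all $j\ge0$, then $g=0$.
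\item[(ii)] Suppose that $a=\sum_jm_{j-1}/m_j<\infty$. Then there is a smooth probability density $\chi$, supported in $[0,a]$, with $|\chi^{(j)}|\le2^jm_{j+1}$ for all $j\ge0$.
\end{enumerate}

\subsection{Quasi-analytic classes}

Let $\mathcal G$ be the set of $g\in C^\infty[0,1]$ with $g(0)=0$ and $|g^{(j)}|\le2B^jm_j$ for all $j\ge1$. There is an integer $k$ such that every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:flat}
\max_{j\le k}|g^{(j)}(0)|\le1/k\quad\Longrightarrow\quad|g(1)|\le\varepsilon_0/2 .
\end{equation}
Otherwise, take a counterexample for each $k$. By the Arzel\`a--Ascoli theorem, a subsequence converges with all its derivatives to an element of $\mathcal G$. The limit vanishes to infinite order at $0$ and is nonzero at $1$, which contradicts (i). Note that $k$ does not depend on $n$.

On $\mathcal F$ the loss of one sample lies in $[0,n\log\Lambda]$. Hoeffding's inequality, a union bound and \eqref{eq:pinsker} show that for large enough $C$, with probability at least $1-\delta$,
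\[
\rho=d(\hat E)+2\zeta\le\frac1{k\cdot k!\,(2\Lambda n)^k}.
\]
Put $D=\hat E-E^*$ and fix $\tau$. Let $g$ be the polynomial \eqref{eq:g} for $f=D/n$, averaged over $\sigma\sim\nu$. By \eqref{eq:gder}, $g\in\mathcal G$. By Lemma~\ref{lem:diff}, $|g^{(j)}(0)|\le j!\,(2\Lambda n)^j\rho\le1/k$ for $1\le j\le k$. Now \eqref{eq:flat} gives $|D(\tau)-\EE_\nu D|\le\varepsilon_0n/2$ for every $\tau$. This proves (a).

\subsection{Classes that are not quasi-analytic}

With $\chi$ from (ii), put $\psi(x)=\int_{-\infty}^{-2ax}\chi$. This function takes values in $[0,1]$, vanishes for $x\ge0$, and equals $1$ for $x\le-1/2$. It satisfies $|\psi^{(j)}|\le(4a)^jm_j$. Define
\[
E_\pm(\sigma)=n\big(x^2\pm\psi(x)\big),\qquad x=\frac1n\sum_u\sigma_u .
\]
Any energy of the form $n\Phi(x)$ has $\|\Delta_SE\|\le n(2/n)^j\sup_{[-1,1]}|\Phi^{(j)}|$ for $|S|=j$. Hence $E_\pm\in\mathcal C(B,\gamma)$ for constants $B,\gamma$ that do not depend on $n$. The difference $E_+-E_-$ takes both values $0$ and $2n$, so $\dist(E_+,E_-)\ge n$.

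The function $x^2+\ent(x)$ is even. On $[0,1]$ it increases strictly up to its maximum at the positive solution $x_*>1/2$ of $x_*=\tanh2x_*$. The two energies agree on $A=\{x\ge0\}$, so conditioning either model on $A$ gives the same distribution $\nu$. By \eqref{eq:binom}, $\nu(x<2/n)\le e^{-\Omega(n)}$. Thus $\nu$ is $e^{-\Omega(n)}$-strongly metastable for both chains.

Finally, adding $\psi$ raises the maximum at $-x_*$ by one. Subtracting $\psi$ leaves every value on $[-1,0]$ strictly below the maximum at $x_*$. By \eqref{eq:binom}, $\mu_{E_+}(A)$ and $\mu_{E_-}(A^c)$ are both $e^{-\Omega(n)}$. This proves (b). \qed

The last two paragraphs remain valid if $x^2$ is replaced by $2|x|$, with $x_*=\tanh2$, and $\psi$ is taken to be linear on $[-1/2,0]$. The energies are then ReLU networks with one hidden layer that obey the weight bounds of Proposition~\ref{prop:net} with $p=1$.

\end{document}
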